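# Binary Matrices with Prescribed Singular Values and Sharp Bounds for Nonconvex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary matrix completion can be regularized by a nonconvex function of the singular values in place of the rank. We ask how much of the rank of a 0–1 matrix such a function can miss, and hence which singular values a 0–1 matrix can have. For fixed $\varepsilon\in(0,1)$ and large $n$, we prove that any $n$ positive numbers with product at least $1$ and sum of squares at most $n^{2-\varepsilon}$ occur, each within a factor $1\pm\varepsilon$, among the singular values of a nonsingular binary matrix of order at most $(1+\varepsilon)n$. We then show that the least $(\mu+1)$-th singular value of a binary matrix of rank $k$ is $k^{-(1/2+o(1))\mu/(k-\mu)}$ up to an absolute constant, uniformly in $0\le\mu<k$. The case $\mu=k-1$ is the anti-Hadamard theorem of Alon and Vu. This determines the minimum truncated nuclear norm to the same accuracy. For a fixed cap $\mu$, the minimum capped $\ell_1$ penalty is $(2\mu+o(1))k\log\log k/\log k$. Finally, a fixed continuous, nondecreasing, concave penalty vanishing at zero dominates a multiple of the rank on binary matrices if and only if it grows at least logarithmically.

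**Keywords:** Binary matrices, Nonconvex regularizers, Inverse singular value problem, Anti-Hadamard matrices

## I. Introduction

Matrix completion seeks a low-rank matrix that explains a partial set of observations. In link prediction and recommendation the unknown matrix is often binary, and only some of its ones are seen [1]. For this setting, Liu and Shan [2] minimize a weighted square loss plus a nonconvex spectral regularizer over binary matrices. Their regularizers are the truncated nuclear norm (TNN) [3], the capped $\ell_1$ penalty [4] and the log-sum penalty (LSP) [5], chosen because they follow the rank more closely than the nuclear norm does.

On real matrices none of these functions bounds the rank, since a matrix can be scaled down. A binary matrix cannot be scaled, so the model of [2] raises a question of its own: *how small can a nonconvex regularizer be on a binary matrix of given rank?* To answer it, one must know how many nonzero singular values of a binary matrix can be small at once, and how small they can be.

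Two restrictions are immediate. The singular values of a nonsingular binary matrix of order $n$ have product at least $1$ and sum of squares at most $n^2$. We show that, after allowing a small fraction of extra rows and columns and a factor $n^{\varepsilon}$ in the second restriction, there are no others at constant relative precision.

This paper makes three contributions.

- *We realize any $n$ positive numbers with product at least $1$ and sum of squares at most $n^{2-\varepsilon}$, for large $n$, as singular values of a binary matrix of order at most $(1+\varepsilon)n$. Each has relative error at most $\varepsilon$, even if it is superexponentially small.*
- *We find the least possible value of every nonzero singular value of a binary matrix of rank $k$, up to an absolute constant and a factor $1+o(1)$ in the exponent.*
- *We evaluate the minima of the three regularizers at rank $k$ (Table 1), and characterize the continuous concave penalties that dominate the rank.*

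Section II reviews earlier work, and Section III states the results. Section IV gives the construction, Section V gives two applications, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** Matrices and vectors are in boldface, and *binary* means that all entries are $0$ or $1$. Rank is taken over $\mathbb R$. We write $\sigma_i(\mathbf X)$ for the $i$-th largest singular value and $\|\cdot\|$ for the Euclidean or spectral norm. The symbols $\mathbf I$, $\mathbf J$ and $\mathbf 1$ denote the identity, the all-ones matrix and the all-ones vector. Direct sums and Kronecker products are written $\oplus$ and $\otimes$. We call a square matrix *unimodular* if its determinant is $1$. Logarithms are natural.

## II. Related work

Completion from positive and unlabeled entries was studied in [1] with the nuclear norm and in [2] with nonconvex regularizers. Those papers concern recovery error and algorithms. They do not compare the regularizer with the rank on binary matrices.

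The closest result concerns the last singular value. Graham and Sloane [6] asked how large the inverse of a binary matrix of order $k$ can be. Alon and Vu [7], extending a construction of Håstad [8], showed that the answer is $k^{(1/2+o(1))k}$. In that case their error term is finer than ours. A direct sum of $t$ of their matrices has $t$ small singular values, but the base $k$ becomes $k/t$, which gives the optimal exponent only when $t=k^{o(1)}$. Our construction does not use theirs and covers every $t$.

At the other end of the spectrum, Alon and Wei [9] study limit points of a fixed number of extreme eigenvalues of regular graphs. Lu [10] studies how large a given singular value of a graph can be. We know of no earlier theorem that prescribes almost all singular values of a binary matrix with small relative error.

Our lower bounds use a classical argument: a nonzero integer determinant limits the number of small singular values. It underlies Lück's approximation theorem [11] and the fact that the energy of a graph is at least its rank [12]. Grabowski [13] used weighted paths of determinant one to show that logarithmic spectral density bounds are nearly sharp for group rings. What is new here is the matching construction with binary entries.

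Milo [14] recently constructed real, approximately unit triangular matrices with bounded entries and rank at most $(1+o(1))n\log\log n/\log n$. He scales the Gram matrix of mutually unbiased bases geometrically. Lemma 1 below can be viewed as a binary counterpart of that construction, and the same balance of parameters appears in Theorem 3. We also borrow two familiar devices: the Kronecker factorization behind the fast Walsh–Hadamard transform, and the simulation of arithmetic by paths in a matrix, as in [15].

## III. Problem formulation

Let $\mathbf A\in\{0,1\}^{m\times n}$ be the observation matrix, and let $0<\omega\le 1/2$ and $\lambda>0$. The model of [2] is

$$
\min_{\mathbf X\in\{0,1\}^{m\times n}}F(\mathbf X)=\lambda R(\mathbf X)+\omega\sum_{A_{ij}=1}(X_{ij}-1)^2+(1-\omega)\sum_{A_{ij}=0}X_{ij}^2 ,\tag{1}
$$

where $R$ is one of the regularizers in Table 1. We study the minimum of $R$ over binary matrices of rank $k$ and arbitrary size.

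**Table 1.** Minima as $k\to\infty$. For TNN the estimate is uniform over integers $0\le\mu<k$. For the other two regularizers, $\mu>0$ is fixed.

| | $R(\mathbf X)$ | Minimum at rank $k$ |
|---|---|---|
| TNN | $\sum_{i>\mu}\sigma_i$ | $\Theta(k-\mu)\,k^{-(1/2+o(1))\mu/(k-\mu)}$ |
| capped $\ell_1$ | $\sum_i\min(\sigma_i,\mu)$ | $(2\mu+o(1))\,k\log\log k/\log k$ |
| LSP | $\sum_i\log(1+\sigma_i/\mu)$ | $k\log(1+1/\mu)$ |

We first describe the singular values that are available.

**Theorem 1** (Main Result 1). *For every $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. Let $n\ge n_0$, and let $s_1,\dots,s_n>0$ satisfy*

$$
\prod_{i=1}^n s_i\ge1,\qquad \sum_{i=1}^n s_i^2\le n^{2-\varepsilon}.\tag{2}
$$

*Then there are a unimodular binary matrix $\mathbf X$ of order at most $(1+\varepsilon)n$ and distinct indices $j_1,\dots,j_n$ such that*

$$
|\sigma_{j_i}(\mathbf X)-s_i|\le\varepsilon s_i\qquad(1\le i\le n).
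$$

The proof occupies Section IV. Both hypotheses are nearly necessary. For $\varepsilon\le1/2$, the conclusion forces $\sum s_i^2\le 9n^2$ and $\prod s_i\ge(1+\varepsilon)^{-n}(2n)^{-\varepsilon n}$, by the Frobenius norm and the determinant respectively. Thus (2) can be relaxed by at most a factor $n^{O(\varepsilon)}$ per value.

Some extra rows are also needed. If all singular values of a square binary matrix lay in $[1.1,1.4]$, the number of ones in each row would lie in $[1.21,1.96]$.

**Theorem 2** (Main Result 2). *Let $0\le\mu<k$ be integers.*

*(i) Every binary matrix of rank $k$ satisfies*

$$
\sigma_{\mu+1}\ \ge\ \frac1{k-\mu}\sum_{i>\mu}\sigma_i\ \ge\ e^{-1/2}\,k^{-\frac{\mu}{2(k-\mu)}} .
$$

*(ii) If $\varepsilon\in(0,1)$ and $k\ge k_0(\varepsilon)$, then some nonsingular binary matrix of order $k$ satisfies*

$$
\sigma_{\mu+1}\ \le\ 6\,k^{-(1-\varepsilon)\frac{\mu}{2(k-\mu)}} .
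$$

The proof is in Appendix C. For example, fix $c>0$. The largest possible fraction of the $k$ nonzero singular values that are at most $k^{-c}$ is $1/(1+2c)+o(1)$. Similarly, the least possible number of singular values above $1/2$ is $\Theta(k/\log k)$.

**Theorem 3** (Main Result 3). *Fix a continuous, nondecreasing, concave function $r$ on $[0,\infty)$ with $r(0)=0$ and $r\not\equiv0$. Put $R(\mathbf X)=\sum_i r(\sigma_i(\mathbf X))$.*

*(i) There is a $c>0$ with $R(\mathbf X)\ge c\operatorname{rank}\mathbf X$ for all binary $\mathbf X$ if and only if $\liminf_{s\to\infty}r(s)/\log s>0$. For LSP, the minimum at rank $k$ is exactly $k\log(1+1/\mu)$.*

*(ii) Suppose that $r_\infty=\sup r<\infty$ and $r'(0+)<\infty$. Then the minimum of $R$ over binary matrices of rank $k$ is*

$$
(2r_\infty+o(1))\,\frac{k\log\log k}{\log k}.
$$

The proof is in Appendix D. Thus LSP has the slowest growth that still controls the rank. Part (ii) covers the capped $\ell_1$ penalty and shows that the shape of such a bounded penalty does not affect the leading term.

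## IV. Construction

Subsection A gives a block in which most singular values are small. Subsection B gives two refinements that control the values precisely. Subsection C assembles them, and Subsection D proves Theorem 1.

We use four standard facts [16].

- **(F1)** $|\sigma_i(\mathbf X+\mathbf E)-\sigma_i(\mathbf X)|\le\|\mathbf E\|$.
- **(F2)** Adding a matrix of rank $\rho$ changes the number of singular values in an interval by at most $2\rho$.
- **(F3)** Passing to a submatrix does not increase any $\sigma_i$.
- **(F4)** If $\mathbf P,\mathbf Q$ have full column rank and all their singular values are $1+o(1)$, then $\sigma_i(\mathbf P\mathbf X\mathbf Q^\top)=(1+o(1))\sigma_i(\mathbf X)$, uniformly in $i$ and $\mathbf X$.

### A. Basic construction

Call a real number $g\ge2$ *admissible* if a Hadamard matrix of order $4g^2$ exists. Normalize its first row and column to ones, delete them, and replace $1,-1$ by $0,1$. The result is a binary matrix $\mathbf B=\mathbf B_g$ of order $v=4g^2-1$ with

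$$
\mathbf B\mathbf 1=\mathbf B^\top\mathbf 1=2g^2\mathbf 1,\qquad \mathbf B^\top\mathbf B=\mathbf B\mathbf B^\top=g^2(\mathbf I+\mathbf J).\tag{3}
$$

Its singular values are $2g^2$, once, and $g$, with multiplicity $v-1$. Hence it differs from $g$ times an orthogonal matrix by a matrix of rank one.

Hadamard matrices exist in all orders $2^j$, and in order $p+1$ for primes $p\equiv3\pmod4$ [17]. Let $g(x)$ be the least admissible number that is at least $x$. The prime number theorem for arithmetic progressions gives $g(x)/x\to1$ as $x\to\infty$.

**Lemma 1.** *For admissible $g$ and an integer $q\ge1$, there is a unimodular binary matrix $\mathbf W_{g,q}$ of order $(q+1)v^q$ with at most $v^q$ singular values above $1/(g-1)$.*

*Proof.* Let $\mathbf G_i=\mathbf I_v^{\otimes(i-1)}\otimes\mathbf B\otimes\mathbf I_v^{\otimes(q-i)}$. Let $\mathbf W_{g,q}$ be block lower triangular, with block $(i,j)$ equal to $\mathbf G_i\cdots\mathbf G_{j+1}$ for $0\le j\le i\le q$. An empty product is $\mathbf I$. Each block is a Kronecker product of binary matrices, so it is binary.

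The inverse is $\mathbf I-\mathbf N$, where $\mathbf N$ has the blocks $\mathbf G_i$ in positions $(i,i-1)$. If the last block of $\mathbf x$ vanishes, then $\|\mathbf N\mathbf x\|\ge g\|\mathbf x\|$. These vectors form a space of dimension $qv^q$, so the inverse has at least $qv^q$ singular values that are at least $g-1$. ∎

For example, $\mathbf W_{4,3}$ has rank $4\cdot63^3$, and at least three quarters of its singular values are at most $1/3$.

For a square binary matrix $\mathbf Z$, let $\mathbf L_q(\mathbf Z)$ be the block bidiagonal matrix with $q+1$ identity blocks on the diagonal and $q$ copies of $\mathbf Z$ below it. It is binary and unimodular. By (F1), each singular value of $\mathbf Z$ gives $q$ singular values of $\mathbf L_q(\mathbf Z)$ within distance $1$ of it.

### B. Refinements

Fix an integer $\ell\ge30$ and put $\theta=1/\ell$. In this section and in Appendices A and B, $n$ is sufficiently large in terms of $\ell$. Implied constants depend only on $\ell$, and the $o(\cdot)$ terms are uniform in all other data.

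The determinant forces small singular values to be compensated by large ones. The following two schemes do this with few wasted rows.

**S1. Compensation in a prescribed ratio.** Partition an interval in two ways. The next lemma turns the lengths in one partition into large singular values, and those in the other into small ones.

**Lemma 2.** *Let $\mathcal U\cup\mathcal L=\{0,\dots,d\}$ and $\mathcal U\cap\mathcal L=\{0,d\}$, where $d\ge1$ is bounded. Put $U_{ij}=1$ if $j\le i$ and no element of $\mathcal U$ lies strictly between $j$ and $i$, and put $U_{ij}=0$ otherwise. Let $x_0<\dots<x_d$ with $\min_i(x_i-x_{i-1})\to\infty$. Up to factors $1+o(1)$, the singular values of $\mathbf Z=(U_{ij}e^{x_i-x_j})$ are*

- *$e^{x_{u'}-x_u}$, for consecutive elements $u<u'$ of $\mathcal U$;*
- *$e^{-(x_{l'}-x_l)}$, for consecutive elements $l<l'$ of $\mathcal L$.*

Replacing the entries of $\mathbf Z$ by Kronecker products gives a binary version.

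**Lemma 3.** *Let $S\in[n^\theta,n^{1/2}]$ and $T\in[n^\theta,n^{\ell^2}]$. Let $a,b\ge0$ be real numbers with $a\log S=b\log T$. There is a unimodular binary matrix of order at most*

$$(1+\theta)(a+b)+O(S^2n^\theta)$$

*with at least $a$ singular values $(1+o(1))S$ and at least $b$ singular values $(1+o(1))/T$.*

Both lemmas are proved in Appendix A.

**S2. Compensation for very small values.** Scheme S1 produces each value many times, whereas a value such as $n^{-n/4}$ can be afforded only a few times. We therefore build a block that multiplies many separate inputs by the same number, and connect these inputs in series.

**Lemma 4.** *Let $g$ be admissible, let $p\ge1$ be an integer, and let $h$ be a power of two with $2\le h\le g$. Put $w=(h-1)\lfloor v/h\rfloor$ and $\gamma=hg^{2p}$. There are binary matrices $\mathbf Y,\mathbf C,\mathbf D$, with $\mathbf Y$ unit lower triangular of order $(2p+3)v$, such that*

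$$
\mathbf C\mathbf Y^{-1}\mathbf D=\gamma\mathbf I_w,\qquad \|\mathbf Y^{-1}\mathbf D\|,\ \|\mathbf C\mathbf Y^{-1}\|\le\frac{2\gamma}{\sqrt h},\qquad \|\mathbf C\|,\ \|\mathbf D\|\le2h.\tag{4}
$$

*Moreover, $\mathbf Y-\mathbf I$ has norm $2g^2$, has $2p(v-1)$ singular values equal to $g$, and satisfies $(\mathbf Y-\mathbf I)^{2p+3}=\mathbf 0$.*

We call this triple an *amplifier* with $w$ *channels* of *gain* $\gamma$. A channel consists of a column of $\mathbf D$ and the corresponding row of $\mathbf C$.

**Lemma 5.** *Let $S$ range over at most $\ell\log n$ numbers in $[n^\theta,n^{1/2-\theta}]$, with real weights $a_S\ge0$ of sum at most $2n$. Let $\tau_1,\dots,\tau_t\in(0,n^{-\ell^2})$, where $t\ge0$, satisfy*

$$\sum_j\log(1/\tau_j)\le\sum_S a_S\log S .$$

*There is a unimodular binary matrix of order at most $(1+3\theta)\sum_S a_S+9\theta n+o(n)$ with the following singular values, all at distinct indices: at least $a_S$ values $(1+o(1))S$ for each $S$, and one value in $[e^{-2\theta}\tau_j,e^{2\theta}\tau_j]$ for each $j$.*

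Lemmas 4 and 5 are proved in Appendix B.

### C. The whole construction

Given $\varepsilon$, take $\ell=\lceil30/\varepsilon\rceil$. We divide the positive numbers into five classes.

| tiny | small | central | large | huge |
|---|---|---|---|---|
| $(0,n^{-\ell^2})$ | $[n^{-\ell^2},n^{-\theta}]$ | $(n^{-\theta},n^\theta)$ | $[n^\theta,n^{1/2-\theta}]$ | $(n^{1/2-\theta},\infty)$ |

**Algorithm 1.** *Input:* a list satisfying (2).

1. Round each value up to an integer power of $e^\theta$. Then append $\lceil5\theta n\rceil$ copies of $n^{1/4}$.
2. For each huge value $s$ of multiplicity $a$, let $g=g(\sqrt a)$ and form $\mathbf L_1(\mathbf B_g\otimes\mathbf J_{\lceil s/g\rceil})$.
3. For each central value $s$ of multiplicity $b$, let $g=g(sn^{2\theta})$ and $b'=b/(\ell(v-1))$. Apply Lemma 3 with $S=n^{1/4}$, $T=n^{2\theta}$ and weights $8\theta b'$, $b'$. Take the Kronecker product of the result with $\mathbf L_\ell(\mathbf B_g)$.
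4. Let $a_S$ be the multiplicity of a large value $S$, and $b_T$ that of a small value $1/T$. Put $\Lambda=\sum_S a_S\log S$. For each pair $(S,T)$, apply Lemma 3 with weights
$$a_{S,T}=\frac{a_Sb_T\log T}{\Lambda},\qquad b_{S,T}=\frac{a_Sb_T\log S}{\Lambda}.$$
5. Apply Lemma 5 to the tiny values, with weights $a'_S=a_S-\sum_T a_{S,T}$.

*Output:* the direct sum of the matrices from steps 2–5.

### D. Construction analysis

We now prove Theorem 1.

**Feasibility.** After rounding, the original $n$ values have product at least $1$ and sum of squares at most $n^{2-6\theta}$. Hence at most $n^{1-4\theta}$ of them are huge, and their logarithms sum to $o(n)$. The logarithms of the central values sum to at most $\theta n\log n$. The appended values are large and contribute at least $\frac54\theta n\log n$ to $\Lambda$. Therefore

$$
\Lambda\ \ge\ \sum_T b_T\log T+\sum_{s\text{ tiny}}\log(1/s),
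$$

where the last sum counts multiplicities. It follows that $a'_S\ge0$ and

$$\sum_S a'_S\log S=\Lambda-\sum_T b_T\log T\ge\sum_{s\text{ tiny}}\log(1/s).$$

There are at most $\ell\log n$ distinct large values, of total multiplicity at most $2n$. Thus Lemma 5 applies in step 5.

**Accuracy.** In step 2 we have $g=O(\sqrt a)=O(n^{1/2-2\theta})=o(s)$. The block therefore has at least $v-1\ge a$ singular values within $1$ of $g\lceil s/g\rceil=(1+o(1))s$.

Singular values multiply under Kronecker products. So step 3 gives at least $b'\ell(v-1)=b$ values $(1+o(1))gn^{-2\theta}=(1+o(1))s$.

Since $\sum_S b_{S,T}=b_T$ and $\sum_T a_{S,T}+a'_S=a_S$, steps 4 and 5 supply all remaining values. Including the rounding, each $s_i$ is matched within a factor $e^{\pm3\theta}$, which lies in $[1-\varepsilon,1+\varepsilon]$. Every block is binary and unimodular, and so is their direct sum.

**Order.** Only $O(\log n)$ distinct values are not tiny. A block in step 2 has order $O(gs)=O(s\sqrt a)=O(n^{1-3\theta})$. In step 3 we have $v=O(n^{6\theta})$, so a block has order at most

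$$
(\ell+1)v\left[(1+\theta)(1+8\theta)b'+O(n^{1/2+\theta})\right]\le(1+12\theta)b+O(n^{1-\theta}).
$$

Step 4 has $O(\log^2n)$ blocks, each with additive term $O(n^{1-\theta})$. Together with the bound in Lemma 5, the total order is at most

$$
(1+12\theta)(1+5\theta)n+9\theta n+o(n)\le(1+30\theta)n\le(1+\varepsilon)n .
$$

This proves Theorem 1. ∎

## V. Applications

### A. Limiting spectra

**Corollary 1.** *Consider sequences of nonsingular binary matrices with orders $k\to\infty$.*

*(i) A probability measure $\nu$ on $\mathbb R$ is the weak limit of the empirical distribution of $\log\sigma_i/\log k$ along some such sequence if and only if it is supported on $(-\infty,1/2]$ and has nonnegative mean.*

*(ii) Every probability measure on $[0,\infty)$ is the weak limit of the empirical distribution of the unnormalized $\sigma_i$ along some such sequence.*

*Proof.* (i) For $\eta>0$, at most $k^{1-2\eta}$ singular values exceed $k^{1/2+\eta}$. This gives the support condition. The numbers $\log\sigma_i/\log k$ are at most $1$ and have nonnegative mean. Hence $\int\max(x,-M)\,d\nu\ge0$ for every $M>0$, and we let $M\to\infty$.

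Conversely, the set of limits is weakly closed. We can approximate $\nu$, keeping its mean nonnegative, by truncating from below, rounding up to a grid containing $1/2$, moving a little mass upward, and multiplying by $1-\eta$. We may therefore assume that $\nu$ has finitely many atoms, all below $1/2$, with rational weights. Apply Theorem 1 to $s_i=n^{x_i}$, where the $x_i$ have empirical distribution $\nu$, and let $\varepsilon\to0$ slowly.

(ii) We may likewise assume finitely many positive atoms with rational weights. Take a list of length $n$ with this distribution. Appending $O(n/\log n)$ copies of $n^{1/4}$ makes its product at least $1$, and Theorem 1 applies. ∎

### B. The regularization parameter

TNN is meant to drive the rank down to $\mu$. The next result shows how large $\lambda$ must be for this to happen on all data.

**Corollary 2.** *Consider (1) with TNN, and let $\mu<k\le\min(m,n)$.*

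*(i) If $\lambda>\sqrt e\,\omega mn\,k^{\mu/(2(k-\mu))}$, then for every $\mathbf A$ all minimizers have rank less than $k$.*

*(ii) If $\varepsilon\in(0,1)$, $k\ge k_0(\varepsilon)$ and $\lambda<\frac{\omega}{6k}\,k^{(1-\varepsilon)\mu/(2(k-\mu))}$, then for some $\mathbf A$ the unique minimizer has rank $k$.*

*Proof.* (i) A matrix $\mathbf X$ of rank at least $k$ has a submatrix of rank $k$. By (F3) and Theorem 2(i), $F(\mathbf X)>\omega mn\ge F(\mathbf 0)$.

(ii) Let $\mathbf A$ be the matrix of Theorem 2(ii), padded with zeros. Then $F(\mathbf A)=\lambda R(\mathbf A)<\omega$, while every other binary matrix has loss at least $\omega$. ∎

Suppose that $\omega$ is fixed and $2\mu\le m,n\le\mu^{O(1)}$. For fixed $c\in(0,1)$, the threshold for guaranteeing rank below $(1+c)\mu$ is $\lambda=\mu^{1/(2c)+O(1)}$. The threshold for guaranteeing rank at most $\mu$ is $\mu^{(1/2+o(1))\mu}$. These are worst-case statements and do not concern the recovery error under random sampling.

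## VI. Conclusion

Up to the slack in Theorem 1, the determinant and the Frobenius norm are the only constraints on the singular values of a nonsingular binary matrix. This gives the extremal exponent of every singular value and separates the three regularizers of [2]. LSP dominates the rank. The capped $\ell_1$ penalty can lose a factor of order $\log k/\log\log k$ and no more. TNN can be superexponentially small at rank $\mu+1$.

Several questions remain. We have not optimized the number of extra rows, and we do not know whether $n^{2-\varepsilon}$ in (2) can be replaced by $c(\varepsilon)n^2$. Our matrices are not symmetric, so prescribing eigenvalues together with their signs requires a further idea.

## Appendix A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $\mathbf e_0,\dots,\mathbf e_d$ be the coordinate row vectors, and let $\mathbf r_i$ be row $i$ of $\mathbf U=(U_{ij})$. Then $\mathbf r_0=\mathbf e_0$. For $i\ge1$ we have $\mathbf r_i=\mathbf e_u+\dots+\mathbf e_i$, where $u$ is the largest element of $\mathcal U$ below $i$. In particular, if $u<u'$ are consecutive in $\mathcal U$, the first nonzero entry of $\mathbf r_{u'}$ is a $1$ in column $u$.

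Let $l<l'$ be consecutive in $\mathcal L$. Since $l=0$ or $l\notin\mathcal U$, we have $\mathbf r_{l+1}-\mathbf r_l=\mathbf e_{l+1}$. For $l+1<i\le l'$ we have $i-1\in\mathcal U$, so $\mathbf r_i=\mathbf e_{i-1}+\mathbf e_i$. Hence

$$
\sum_{i=l}^{l'}(-1)^{i-l}\mathbf r_i=(-1)^{l'-l}\mathbf e_{l'} .
$$

Replace each row $l\in\mathcal L\setminus\{d\}$ by this combination of the original rows. This multiplies $\mathbf U$ on the left by a unit upper triangular matrix. The first nonzero entries of the rows are now $\pm1$, and lie in positions $(u',u)$ and $(l,l')$. These positions meet every row and every column exactly once.

Consequently $\mathbf U=\mathbf R_1\boldsymbol\Pi\mathbf R_2$, where $\boldsymbol\Pi$ is a signed permutation matrix supported on these positions. The matrices $\mathbf R_1,\mathbf R_2$ are unit upper triangular and do not depend on the $x_i$. With $\boldsymbol\Delta=\operatorname{diag}(e^{x_i})$,

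$$
\mathbf Z=(\boldsymbol\Delta\mathbf R_1\boldsymbol\Delta^{-1})(\boldsymbol\Delta\boldsymbol\Pi\boldsymbol\Delta^{-1})(\boldsymbol\Delta\mathbf R_2\boldsymbol\Delta^{-1}).
$$

The outer factors tend to $\mathbf I$, because $e^{x_i-x_j}\to0$ for $i<j$. The middle factor has exactly the stated singular values. Now apply (F4). ∎

**Proof of Lemma 3.** Put $\alpha=\log S$, $\beta=\log T$ and $\kappa=\alpha/\beta$. Then $\ell^{-3}\le\kappa\le\ell$ and $b=\kappa a$. Choose an integer $p$, depending only on $\ell$, such that $p'=p-3\ell^3$ is positive and $(p+2)/p'\le1+\theta$.

*The partitions.* Consider the points $0,\alpha,\dots,p\alpha$ modulo $\beta$. Some $\xi$ has distance at least $\beta/(2p+2)$ from all of them on this circle. Let $x_0<\dots<x_d$ list the points $0,\alpha,\dots,p\alpha$ together with the points of $\xi+\beta\mathbb Z$ in $(0,p\alpha)$. Let $\mathcal U$ index the first family. Let $\mathcal L$ index the second family and the two endpoints.

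The second family has between $\kappa p-1$ and $\kappa p+1$ points, so $d+1\le p(1+\kappa)+2$. All gaps are at least a constant times $\log n$.

Put $g_i=g(e^{x_i-x_{i-1}})$ and $v_i=4g_i^2-1$. Then $\log(g_1\cdots g_i)=x_i+o(1)$. By Lemma 2, the matrix $\mathbf Z=(U_{ij}\,g_{j+1}\cdots g_i)$ has $p$ singular values $(1+o(1))S$ and at least $\kappa p-2$ singular values $(1+o(1))/T$.

*The binary matrix.* Let $N=\lceil S^2n^\theta\rceil$. For consecutive $u<u'$ in $\mathcal U$, put $M=v_{u+1}\cdots v_{u'}=O(S^2)$. For $u<i\le u'$, let $\mathbf G_i$ be the $N\times N$ direct sum of $\lfloor N/M\rfloor$ copies of

$$\mathbf I_{v_{u+1}}\otimes\dots\otimes\mathbf I_{v_{i-1}}\otimes\mathbf B_{g_i}\otimes\mathbf I_{v_{i+1}}\otimes\dots\otimes\mathbf I_{v_{u'}}$$

and an identity matrix of order less than $M$.

Let $\mathbf X$ have blocks $U_{ij}\mathbf G_i\cdots\mathbf G_{j+1}$. If $U_{ij}=1$, then $i$ and $j$ lie in a common interval $[u,u']$. The factors then act on different Kronecker positions, so their product is binary. Thus $\mathbf X$ is binary and unit lower triangular.

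*Its singular values.* By (3), there are orthogonal matrices $\mathbf O_i$ with

$$\operatorname{rank}(\mathbf G_i-g_i\mathbf O_i)\le N/v_i+M=o(N).$$

Since $d$ is bounded, replacing every $\mathbf G_i$ by $g_i\mathbf O_i$ changes $\mathbf X$ by a matrix of rank $o(N)$. The new matrix is $\mathbf O(\mathbf Z\otimes\mathbf I_N)\mathbf O^\top$, where $\mathbf O$ is block diagonal with orthogonal blocks $\mathbf O_i\cdots\mathbf O_1$.

By (F2), $\mathbf X$ has at least $(p-1)N\ge p'N$ singular values $(1+o(1))S$. It also has at least $(\kappa p-3)N\ge\kappa p'N$ singular values $(1+o(1))/T$. The direct sum of $\lceil a/(p'N)\rceil$ copies of $\mathbf X$ therefore has the required values. Its order is at most

$$
(a/p'+N)\bigl(p(1+\kappa)+2\bigr)\le(1+\theta)(a+b)+O(N).\qquad∎
$$

## Appendix B. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Delete the constant column from a normalized Hadamard matrix of order $h$. Take the direct sum of $\lfloor v/h\rfloor$ copies and append zero rows to obtain a $v\times w$ matrix $\mathbf F$. Then $\mathbf F^\top\mathbf F=h\mathbf I$ and $\mathbf F^\top\mathbf 1=\mathbf 0$. Write $\mathbf F=\mathbf F_+-\mathbf F_-$ in terms of its positive and negative parts. Both are binary and have norm at most $h$.

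Let $\mathbf y=(\mathbf y_-,\mathbf y_0,\dots,\mathbf y_{2p},\mathbf y_+)$ have blocks in $\mathbb R^v$. Put $\mathbf B^{(j)}=\mathbf B_g$ for odd $j$ and $\mathbf B^{(j)}=\mathbf B_g^\top$ for even $j$. Define $\mathbf Y$ and $\mathbf D$ by letting $\mathbf Y\mathbf y=\mathbf D\mathbf u$ be the system

$$
\begin{aligned}
\mathbf y_-&=\mathbf F_-\mathbf u,\\
\mathbf y_0+\mathbf y_-&=\mathbf F_+\mathbf u,\\
\mathbf y_j+\mathbf B^{(j)}\mathbf y_{j-1}&=\mathbf 0\qquad(1\le j\le2p),\\
\mathbf y_++\mathbf y_{2p}&=\mathbf 0 .
\end{aligned}
$$

Define $\mathbf C\mathbf y=\mathbf F_+^\top\mathbf y_{2p}+\mathbf F_-^\top\mathbf y_+$. All three matrices are binary, and $\|\mathbf C\|,\|\mathbf D\|\le2h$. The nonzero blocks of $\mathbf Y-\mathbf I$ lie on one subdiagonal, which gives the claims about $\mathbf Y-\mathbf I$.

The solution has $\mathbf y_0=\mathbf F\mathbf u$, which is orthogonal to $\mathbf 1$. By (3), $\|\mathbf y_j\|=g^j\sqrt h\,\|\mathbf u\|$ and $\mathbf y_{2p}=g^{2p}\mathbf F\mathbf u$. Hence $\mathbf C\mathbf y=\mathbf F^\top\mathbf y_{2p}=\gamma\mathbf u$. Also

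$$
\|\mathbf y\|^2\le\left(h^2+\tfrac43hg^{4p}+hg^{4p}\right)\|\mathbf u\|^2\le\frac{4\gamma^2}{h}\|\mathbf u\|^2 .
$$

This bounds $\mathbf Y^{-1}\mathbf D$. The system $\mathbf Y^\top\mathbf y=\mathbf C^\top\mathbf u$ is the same system with the blocks in reverse order, which bounds $\mathbf C\mathbf Y^{-1}$. ∎

**Proof of Lemma 5.** The hypotheses give $t\ell^2\log n\le n\log n$, so $t\le\theta^2n$. All amplifiers below use the power of two $h\in(\log n,2\log n]$. They have $g\ge n^\theta$, so $w=(1-o(1))v$ and $w\le v-1$.

*Assigning channels.* For each $S$, take $\lceil a_S/(2\ell w)\rceil$ amplifiers with $g=g(S)$ and $p=\ell$. They provide at least $a_S/(2\ell)$ channels, with gain in $[S^{2\ell},n^\ell]$. The sum of the logarithms of all channel gains is therefore at least $\sum_S a_S\log S$.

For $j=1,\dots,t$ in turn, start with $\rho_j=1/\tau_j$. While $\rho_j>n^{2\ell}$, assign an unused channel to $j$ and divide $\rho_j$ by its gain. Throughout, $\rho_j>n^\ell$. Hence the assigned logarithmic gain stays below $\sum_j\log(1/\tau_j)$, and the supply never runs out.

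Round the final $\rho_j$ up to an integer power $\rho$ of $e^\theta$. Assign to $j$ one more channel, from an additional amplifier with

$$p=4\ell,\qquad g=g\bigl((\rho/h)^{1/(8\ell)}\bigr)\in[n^{1/9},n^{1/4}].$$

Its gain is $(1+o(1))\rho$. There are $O(\log n)$ possible values of $\rho$, and for each we use as few amplifiers as possible. The product $\Gamma_j$ of the gains assigned to $j$ now satisfies

$$
1\le\Gamma_j\tau_j\le e^\theta+o(1).\tag{5}
$$

*Connecting channels.* If $j$ has $d_j$ channels, introduce indices $(j,0),\dots,(j,d_j)$, called ports. The $i$-th channel of $j$ has input port $(j,i-1)$ and output port $(j,i)$.

From now on, $\mathbf Y$ denotes the direct sum of the matrices $\mathbf Y$ of all amplifiers. Form $\mathbf D$ by placing the column of each assigned channel, extended by zeros, at its input port. Form $\mathbf C$ by placing its row at its output port. The remaining columns of $\mathbf D$ and rows of $\mathbf C$ are zero. Each port receives at most one column and one row, so these matrices are binary and have norm at most $2h$. Put

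$$
\mathbf X=\begin{pmatrix}\mathbf I&\mathbf C\\ \mathbf D&\mathbf Y\end{pmatrix},\qquad \mathbf K=\mathbf I-\mathbf C\mathbf Y^{-1}\mathbf D .
$$

By (4), $\mathbf K$ is a direct sum of unit lower bidiagonal matrices, one for each $j$. Their subdiagonal entries are the negatives of the assigned gains. Hence $\det\mathbf X=\det\mathbf Y\det\mathbf K=1$.

*Order.* An amplifier and its output ports account for at most $(2p+4)v$ indices, and there are $t$ further ports. The order of $\mathbf X$ is therefore at most

$$
(1+2\theta+o(1))\sum_S a_S+(8\ell+5+o(1))\,t+O(n^{1-2\theta}\log n).
$$

This is within the stated bound, since $t\le\theta^2n$.

*Large singular values.* The matrix $\mathbf X$ differs from $\mathbf 0\oplus(\mathbf Y-\mathbf I)$ by at most $1+2h=o(n^\theta)$ in norm. The amplifiers for $S$ give the latter matrix at least $a_S$ singular values equal to $g(S)$. By (F1), $\mathbf X$ has the required large values.

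*Tiny singular values.* Assume $t\ge1$. For a given $j$, let $\pi_i$ be the product of its first $i$ gains, with $\pi_0=1$. The corresponding block of $\mathbf K^{-1}$ has entries $\pi_i/\pi_{i'}$ for $i\ge i'$ and zeros elsewhere.

Define matrices $\mathbf P,\mathbf Q$ with $t$ columns. Column $j$ of each is supported on the ports of $j$, with

$$P_{(j,i),j}=\pi_i/\Gamma_j,\qquad Q_{(j,i),j}=1/\pi_i .$$

Then, with $\boldsymbol\Gamma=\operatorname{diag}(\Gamma_j)$,

$$
\mathbf K^{-1}=\mathbf P\boldsymbol\Gamma\mathbf Q^\top-\mathbf E .
$$

The blocks of $\mathbf E$ are strictly upper triangular, with entries $\pi_i/\pi_{i'}\le2^{i-i'}$, so $\|\mathbf E\|\le1$. Every gain is at least $h\to\infty$. Hence $\mathbf P$ and $\mathbf Q$ each have orthogonal columns of norm $1+o(1)$.

Block inversion gives

$$
\mathbf X^{-1}=\begin{pmatrix}\mathbf I\\-\mathbf Y^{-1}\mathbf D\end{pmatrix}\mathbf K^{-1}\begin{pmatrix}\mathbf I&-\mathbf C\mathbf Y^{-1}\end{pmatrix}+(\mathbf 0\oplus\mathbf Y^{-1})=\widetilde{\mathbf P}\boldsymbol\Gamma\widetilde{\mathbf Q}^\top+\mathbf E',
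$$

where

$$
\widetilde{\mathbf P}=\begin{pmatrix}\mathbf P\\-\mathbf Y^{-1}\mathbf D\mathbf P\end{pmatrix},\qquad
\widetilde{\mathbf Q}=\begin{pmatrix}\mathbf Q\\-(\mathbf C\mathbf Y^{-1})^\top\mathbf Q\end{pmatrix}.
$$

Since $2g^2\le n$ in every amplifier, the finite Neumann series gives $\|\mathbf Y^{-1}\|\le n^{9\ell}$. All gains are at most $2n^{2\ell}$, so (4) gives $\|\mathbf Y^{-1}\mathbf D\|,\|\mathbf C\mathbf Y^{-1}\|\le n^{2\ell}$. Thus

$$\|\mathbf E'\|\le n^{9\ell}+(1+n^{2\ell})^2\le n^{10\ell}.$$

It remains to bound the lower blocks of $\widetilde{\mathbf P}$ and $\widetilde{\mathbf Q}$. Let $\mathbf z$ be in the range of $\mathbf P$. For each assigned channel, its coordinates at the two ports satisfy $z_{\rm out}=\gamma z_{\rm in}$. Apply (4) to each amplifier separately. The output ports are distinct, so

$$
\|\mathbf Y^{-1}\mathbf D\mathbf z\|^2\le\frac4h\sum_{\text{assigned channels}}\gamma^2z_{\rm in}^2\le\frac4h\|\mathbf z\|^2 .
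$$

For $\mathbf z$ in the range of $\mathbf Q$ we have $z_{\rm in}=\gamma z_{\rm out}$, and the same argument gives $\|(\mathbf C\mathbf Y^{-1})^\top\mathbf z\|^2\le(4/h)\|\mathbf z\|^2$. Therefore all singular values of $\widetilde{\mathbf P}$ and $\widetilde{\mathbf Q}$ are $1+o(1)$.

Finally, $\Gamma_j\ge n^{\ell^2}\ge n^{30\ell}$. By (F4) and (F1), the $t$ largest singular values of $\mathbf X^{-1}$ are $(1+o(1))\Gamma_j$, in some order. Taking reciprocals and using (5) gives the required tiny values. They are less than $1$, so their indices differ from those of the large values. ∎

## Appendix C. Proof of Theorem 2

Put $t=k-\mu$.

**(i)** By (F3), we may pass to a nonsingular $k\times k$ submatrix. Then $\sum_i\log\sigma_i\ge0$ and $\sum_i\sigma_i^2\le k^2$. The arithmetic–geometric mean inequality gives, for $1\le a\le k$,

$$
\sum_{i\le a}\log\sigma_i\le\frac a2\log\frac{k^2}{a}\le\frac a2\log k+\frac{k-a}2 .\tag{6}
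$$

The outer inequality also holds for $a=0$. Taking $a=\mu$ shows that the geometric mean of $\sigma_{\mu+1},\dots,\sigma_k$ is at least $e^{-1/2}k^{-\mu/(2t)}$. This proves (i).

**(ii)** Put $\eta=\varepsilon/3$ and let $k$ be large.

*Case 1: $\mu\le k/\log k$.* Here $t\ge k/2$, so $k^{-\mu/(2t)}\ge1/e$. The identity matrix suffices.

*Case 2: $k/\log k<\mu\le\eta k$.* Put

$$q=\left\lfloor\frac{k}{(1-\eta)\mu}\right\rfloor,\qquad V=k^{(1-\eta)/q}.$$

Then $1\le q\le2\log k$. Since $t\ge(1-\eta)k$, we have $V\ge k^{(1-\eta)^3\mu/t}\ge k^{(1-\varepsilon)\mu/t}$. It is enough to achieve $\sigma_{\mu+1}\le6/\sqrt V$. If $V\le36$, the identity does so.

Otherwise let $4g^2$ be the largest power of two not exceeding $V$. Then $g$ is admissible and $g^2>V/8$, so $1/(g-1)\le2/g\le6/\sqrt V$. The matrix $\mathbf W_{g,q}$ has order at most $(q+1)k^{1-\eta}\le\eta\mu$. Take the direct sum of as many copies as fit in order $k$, and complete it with an identity matrix. By Lemma 1, the number of singular values above $1/(g-1)$ is at most

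$$\frac{k}{q+1}+\eta\mu\le\mu .$$

*Case 3: $\mu>\eta k$.* Put $n=\lfloor k/(1+\eta^2)\rfloor$. For large $k$ we have $n\ge(1-\eta^2)k$, so $n-t\ge(1-\eta)\mu$. Consider the list with $n-t$ copies of $S=k^{(1-\eta)/2}$ and $t$ copies of $s=S^{-(n-t)/t}$. Its product is $1$, and its sum of squares is at most $nk^{1-\eta}\le n^{2-\eta^2}$.

Apply Theorem 1 with $\eta^2$ in place of $\varepsilon$, and complete the result to order $k$ with an identity matrix. At least $t$ singular values are at most $2s$. Therefore

$$\sigma_{\mu+1}\le2s\le2k^{-(1-\eta)^2\mu/(2t)}\le 2k^{-(1-\varepsilon)\mu/(2t)}.\qquad∎$$

## Appendix D. Proof of Theorem 3

For the lower bounds, (F3) again lets us assume that the matrix is nonsingular of order $k$. The hypotheses on $r$ imply $r(1)>0$, and $r(s)\ge r(1)s$ for $0\le s\le1$.

**(i)** The function $x\mapsto\log(1+e^x/\mu)$ is convex and increasing. Since $\sum_i\log\sigma_i\ge0$, Jensen's inequality gives

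$$\sum_i\log(1+\sigma_i/\mu)\ge k\log(1+1/\mu),$$

with equality for the identity. If $\liminf r(s)/\log s>0$, then $r(s)\ge c\log(1+s)$ for some $c>0$ and all $s\ge0$. Hence $R(\mathbf X)\ge ck\log2$.

Conversely, suppose that $r(s_j)/\log s_j\to0$ along a sequence $s_j\to\infty$. Fix an admissible $g$, and let $q$ be the largest integer with $(q+1)v^q\le s_j$. Then $\log s_j=O_g(q)$. Every singular value of $\mathbf W_{g,q}$ is at most its order, and hence at most $s_j$. Lemma 1 gives

$$
\frac{R(\mathbf W_{g,q})}{\operatorname{rank}\mathbf W_{g,q}}\le\frac{r(s_j)}{q+1}+r\!\left(\frac1{g-1}\right).
$$

Letting $j\to\infty$ and then $g\to\infty$ makes the right side tend to zero.

**(ii)** Put $L=\log\log k$.

For the upper bound, fix $\eta>0$ and let $a=\lceil(2+\eta)kL/\log k\rceil$. Choose $\varepsilon$ with $(1-\varepsilon)(2+\eta)=2$. Theorem 2(ii) gives a matrix of rank $k$ with $\sigma_{a+1}\le6/\log k$. For this matrix,

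$$
R(\mathbf X)\le ar_\infty+\frac{6r'(0+)\,k}{\log k}=(2+\eta+o(1))\,r_\infty\frac{kL}{\log k}.
$$

Now let $\eta\to0$.

For the lower bound, we may assume $R(\mathbf X)\le3r_\infty kL/\log k$. Put $\tau=L^2/\log k$. Let $a$ be the number of singular values that are at least $L$, and let $b$ be the number that are at least $\tau$. Since $r(\tau)\ge r(1)\tau$, we have $b=O(k/L)$. Using (6),

$$
0\le\sum_i\log\sigma_i\le\frac a2\log k+\frac k2+b\log L+(k-b)\log\tau=\frac a2\log k-(1-o(1))kL .
$$

Thus $a\ge(2-o(1))kL/\log k$. Finally, $R(\mathbf X)\ge a\,r(L)$ and $r(L)\to r_\infty$. ∎
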